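# An $O(\varepsilon^{-5/3})$ interior-point method for nonconvex programming, with a matching lower bound for its merit function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Newton systems an interior-point method needs from an arbitrary initial guess, under assumptions on the problem alone. The problem may be nonconvex and need not satisfy a constraint qualification. We assume that its Hessians are locally Lipschitz, with a known bound on the relevant compact set, and that the constraint violation tends to infinity with $|x|$. Our method finds an $\varepsilon$-approximate second-order Fritz John point, or an approximate stationary point of the violation, with $O(\varepsilon^{-5/3})$ evaluations and Cholesky factorizations. The best earlier exponent known to us is $7/4$. The method works by making the gradient of a penalty-barrier function small. For that task the exponent $5/3$ is optimal: with equality constraints and in high dimension, no deterministic algorithm that sees second derivatives only through Hessians of the Lagrangian can improve it.

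*Key words:* Interior-point method, nonconvex constraints, iteration complexity, lower bound.

## 1. Introduction

Griva, Shanno, Vanderbei and Benson [6] studied a modification of LOQO [14] from an arbitrary initial guess, with no assumptions on the iterates. Far from a solution, their method factorizes regularized Newton matrices and decreases a penalty-barrier function until its gradient is small. Their analysis does not bound the number of factorizations, and it leaves equality constraints aside.

Without constraints, second-order methods need $O(\varepsilon^{-3/2})$ iterations when the Hessian is Lipschitz [13], and this is optimal [3]. With constraints, the bounds of [1,4] count evaluations and do not charge for the subproblems. Hinder and Ye [9] proved the first bound for an interior-point method with nonconvex constraints that is polynomial in $1/\varepsilon$: an approximate Fritz John point can be found by solving $O(\varepsilon^{-7/4})$ trust-region subproblems. Hamad and Hinder [7] obtain the exponent $5/3$ for the barrier subproblem of a convex program.

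In this paper we obtain the exponent $5/3$ without convexity, and we show that it is the exact price of minimizing the penalty-barrier function. The lower bound applies to deterministic algorithms that receive what nonlinear programming solvers normally receive: values, first derivatives, and the Hessian of the Lagrangian at multipliers of their choice. We know of no earlier lower bound specific to this interface.

Several ingredients come from earlier work. The merit function is that of Fiacco and McCormick [5], and the local norms are modeled on [12]. The scaling of the stopping test and the reduction to two phases follow [9]. The use of third-order structure in lower-order methods, including trial points chosen to cancel a cubic term, goes back to [2,8,11]. The lower bound uses the resisting oracle of [10] and chains with flat switches as in [3]. Its new feature is a chain hidden in quadratic constraints.

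## 2. Problem formulation

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)\ge0,\quad g(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable. Either kind of constraint may be absent. The Jacobians of $h$ and $g$ are $A(x)$ and $B(x)$. The Hessian in $x$ of the Lagrangian $f-y^Th-z^Tg$ is $H(x,y,z)$.

For $\mu>0$ the penalty-barrier function is

$$F(x)=f(x)-\mu\sum_{i=1}^m\log h_i(x)+\frac1{2\mu}|g(x)|^2,\qquad h(x)>0 .$$

With each $x$ in its domain we associate

$$y_i=\frac{\mu}{h_i(x)},\qquad z=-\frac{g(x)}\mu,\qquad s(x)=1+|y|_1+|z| .$$

With $Y=\operatorname{diag}(y)$ and $W=\operatorname{diag}(h(x))$ we have

$$\nabla F=\nabla f-A^Ty-B^Tz,\qquad N:=\nabla^2F=H+A^TW^{-1}YA+\mu^{-1}B^TB .$$

The *barrier subproblem* is to find $x$ such that

$$h(x)>0,\qquad |\nabla F(x)|\le\varepsilon\sqrt{s(x)} . \tag{2}$$

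For $p=0$ and $\mu=\varepsilon$, such a point is an approximate Fritz John point in the sense of [9], with $y_ih_i(x)=\mu$ exactly.

An *evaluation* at any triple $(x,y,z)$ returns $f(x)$, $h(x)$, $g(x)$, their first derivatives, and $H(x,y,z)$.

## 3. Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norms. Let $x^0$ be the starting point and $\mathcal L=\{x:F(x)\le F(x^0)\}$. For the barrier subproblem we assume the following.

**A1.** $h(x^0)>0$ and $F(x^0)-\inf F\le\Delta<\infty$.

**A2.** Let $\phi$ be any of $f$, $h_i$, or $z^Tg$ with $|z|\le1$. On every unit ball centered in $\mathcal L$, the Hessian $\nabla^2\phi$ has norm at most $1$ and Lipschitz constant at most $1$.

The value $1$ is a normalization. Any other bound $L\ge1$ is reduced to it by using $Lx$ as the variable.

For an arbitrary initial guess we write each equality as two inequalities, so that $p=0$, and we take $m\ge1$. The constraint violation is $V(x)=\max\{0,-h_1(x),\dots,-h_m(x)\}$. In place of (A1) and (A2) we then need only the following.

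**A3.** $V(x)\to\infty$ as $|x|\to\infty$, and the Hessians of $f$ and the $h_i$ are locally Lipschitz.

Assumption (A3) is implied by the assumptions of [6]. It allows the problem to be infeasible. Under (A3) the set $\mathcal K=\{x:V(x)\le V(x^0)+2\}$ is compact. The method is given a number $L\ge1$ that bounds, on the unit balls centered in $\mathcal K$, the functions $|f|$ and $|h_i|$, their first two derivatives, and the Lipschitz constants of their Hessians.

## 4. Interior-point algorithm

Let $\varepsilon^2\le\mu\le1$. The algorithm uses the parameters

$$\omega=\min\{(\varepsilon\mu)^{1/3},\varepsilon^{1/2}\},\qquad E=\kappa^2\varepsilon\omega,\qquad \lambda=s(x)\frac\varepsilon\omega,\qquad\theta=2^{-10}.$$

Here $\kappa$ is a small absolute constant, fixed before Lemma 3. Note that $\varepsilon\le\omega\le\sqrt\mu$.

Suppose that $N+\lambda I$ is positive definite at $x$. We factor $N+2\lambda I=GG^T$ and put

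$$d(u)=\sqrt E\,G^{-T}u,\qquad \varphi(u)=\frac{F(x+d(u))-F(x)+\lambda|d(u)|^2}{E}. \tag{3}$$

Then $\varphi(0)=0$ and $\nabla^2\varphi(0)=I$. The step $d(-\nabla\varphi(0))$ is the primal part of the solution of the regularized primal-dual system

$$\begin{bmatrix}-(H+2\lambda I)&A^T&B^T\\A&WY^{-1}&0\\B&0&\mu I\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\\\Delta z\end{bmatrix}=\begin{bmatrix}\nabla F\\0\\0\end{bmatrix}.$$

When the Cholesky factorization of a symmetric matrix $Q$ meets a nonpositive pivot, one triangular solve gives a unit vector $b$ with $b^TQb\le0$. We then say that the factorization *fails with* $b$. To *move to the best* of several points means to replace $x$ by one of them with the least value of $F$ and return to line l1.

> **l1.** Factor $N+\lambda I$. If this fails with $b$, move to the best of $x\pm\sqrt{E/\lambda}\,b$.
>
> **l2.** Factor $N+2\lambda I$ and define $d(u)$ and $\varphi(u)$ by (3).
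>
> **l3.** If $|\nabla\varphi(0)|\ge\theta$, put $v=-\theta\nabla\varphi(0)/|\nabla\varphi(0)|$ and move to the best of $x+d(v/2)$ and $x+d(-v)$.
>
> Otherwise put $u_0=0$ and perform lines l4–l6 for $j=0,1,\dots$
>
> **l4.** If $x+d(u_j)$ satisfies (2), output this point and stop.
>
> **l5.** Put $p_j=-\nabla\varphi(u_j)$, $u_{j+1}=u_j+p_j$ and $M_j=\nabla^2\varphi(u_{j+1})-\nabla^2\varphi(u_j)$.
>
> **l6.** Factor the two matrices $64(j+1)|p_j|I\pm M_j$. If one fails with $b$, put $a=p_j/|p_j|$ and move to the best of the six points $x+d(u)$ with $2u\in\{\pm a,\ \pm(a+b),\ \pm(a-b)\}$.

Fig. 1. IPM algorithm.

The cubic term of $F$ can be large, and absorbing it into the regularization would force short steps. The algorithm avoids this. Line l3 tries a backward step as well as a forward one, so that the cubic term cancels in a weighted average. Line l6 turns a cubic term that obstructs Newton's method into a decrease of $F$.

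## 5. Convergence analysis

Assumptions (A1) and (A2) are in force up to and including Theorem 1. Write $c=(h,g)$. For $x\in\mathcal L$, $w=(w^h,w^g)\in\mathbb R^{m+p}$ and $v\in\mathbb R^n$, define

$$|w|_x^2=\frac1\mu\Big(\sum_i y_i^2(w_i^h)^2+|w^g|^2\Big),\qquad \|v\|_x^2=s(x)|v|^2+|c'(x)v|_x^2 .$$

Let $\langle\cdot,\cdot\rangle_x$ be the inner product of $|\cdot|_x$, and let $\Lambda(x)=\max_{|v|=1}\|v\|_x^2$. Since $v^TNv=v^THv+|c'(x)v|_x^2$ and $\|H\|\le s(x)$, we have

$$\|v\|_x^2\le v^TNv+2s(x)|v|^2,\qquad \|N\|\le\Lambda(x). \tag{4}$$

**Lemma 1.** *Let $x\in\mathcal L$ and $t=\|d\|_x/\sqrt\mu\le1/10$. Then, for all $i$ and $v$,*

$$\Big|\frac{h_i(x+d)}{h_i(x)}-1\Big|\le1.05\,t,\qquad |(c'(x+d)-c'(x))v|_x\le t\|v\|_x . \tag{5}$$

*Moreover, $s(x)/2\le s(x+d)\le2s(x)$ and $\|v\|_{x+d}\le2\|v\|_x$.*

**Proof.** We have $|d|\le\|d\|_x\le t$, so (A2) applies on the segment from $x$ to $x+d$. Since $1+\sum y_i^2\le s(x)^2$, at every point $x'$ of this segment

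$$|c''(x')[v,v']|_x\le\frac{s(x)|v||v'|}{\sqrt\mu}\le\frac{\|v\|_x\|v'\|_x}{\sqrt\mu}. \tag{6}$$

One integration gives the second inequality in (5). Another gives $|c(x+d)-c(x)|_x\le1.05\,t\sqrt\mu$. This implies the first inequality in (5), and also that $z$ changes by at most $1.05\,t$.

Hence each $y_i$, and also $s$, changes by a factor between $0.89$ and $1.12$. Finally, $\|v\|_{x+d}^2\le(1.12+1.12^2\cdot1.1^2)\|v\|_x^2\le4\|v\|_x^2$. ∎

Let $T_x$ be the symmetric trilinear form with

$$T_x[v]^3=3\langle c'(x)v,\,c''(x)[v,v]\rangle_x-2\mu\sum_i\Big(\frac{\nabla h_i(x)^Tv}{h_i(x)}\Big)^3 .$$

The algorithm never computes $T_x$.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. If $x\in\mathcal L$ and $\varrho\le\sqrt\mu/10$, then on the ball $\|d\|_x\le\varrho$ the Hessian of*

$$F(x+d)-F(x)-\nabla F(x)^Td-\tfrac12d^TNd-\tfrac16T_x[d]^3$$

*is Lipschitz with constant $C_1(1+\varrho/\mu)$, all norms being induced by $\|\cdot\|_x$.*

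**Proof.** The Hessian of $F$ is Lipschitz on this ball, so it suffices to bound the third derivative of the displayed function almost everywhere. Let $\|v\|_x=1$ and $t=\|d\|_x/\sqrt\mu$.

By the chain rule, $F'''(x+d)[v]^3$ is the sum of $T_{x+d}[v]^3$ and the third derivative along $v$ of the Lagrangian, with the multipliers frozen at their values at $x+d$. By (A2), the latter has absolute value at most $s(x+d)|v|^3\le2$.

We now compare $T_{x+d}[v]^3$ with $T_x[v]^3$. In the first term, three things change:

- The weights of the inner product change by a factor $1+O(t)$.
- The vector $c'v$ has $|\cdot|_x$-norm at most $1$ and changes by at most $t$, by (5).
- The vector $c''[v,v]$ has $|\cdot|_x$-norm at most $\mu^{-1/2}$, by (6). By (A2) and the same estimate, it changes by at most $|d|\mu^{-1/2}\le t\mu^{-1/2}$.

The second term equals $-2\mu^{-1/2}\sum a_i^3$, where $a_i=y_i\nabla h_i^Tv/\sqrt\mu$. Here $|a|\le1$, and by (5) the vector $a$ changes by $O(t)$.

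Each term therefore changes by $O(t\mu^{-1/2})=O(\varrho/\mu)$, with absolute constants. Polarization passes from cubic to trilinear forms. ∎

We fix $\kappa\le1/20$ so that $24C_1\kappa\le1/10$.

**Lemma 3.** *Let $x\in\mathcal L$. A move in line l1 decreases $F$ by at least $E/3$. If line l2 is reached, then for $|u|\le1$*

$$\varphi(u)=\nabla\varphi(0)^Tu+\tfrac12|u|^2+\tfrac16T[u]^3+\mathcal R(u). \tag{7}$$

*Here $T$ is a symmetric trilinear form, $\mathcal R$ vanishes at $0$ together with its first two derivatives, and $\nabla^2\mathcal R$ is Lipschitz with constant $1/10$. Lemma 1 applies to the step in line l1 and to every $d(u)$ with $|u|\le1$.*

**Proof.** All these steps satisfy $\lambda|d|^2\le E$ and $d^TNd\le E$. For $d(u)$, this follows from $d^T(N+2\lambda I)d\le E$ and $N+\lambda I\succ0$. Since $s(x)E/\lambda=\kappa^2\omega^2\ge E$, inequality (4) gives

$$\|d\|_x\le\varrho:=2\kappa\omega\le\sqrt\mu/10 .$$

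By the choice of $\omega$ and $\kappa$,

$$\frac{C_1(1+\varrho/\mu)\varrho^3}{E}=C_1\Big(8\kappa\frac{\omega^2}\varepsilon+16\kappa^2\frac{\omega^3}{\varepsilon\mu}\Big)\le\frac1{10}.$$

Now (7) follows from Lemma 2.

In line l1 we have $d^TNd\le-E$. The odd terms cancel in the average of $F(x+d)$ and $F(x-d)$, so this average is at most $F(x)-E/2+E/60$. ∎

The next two lemmas use the inequalities $F(x+d(u))\le F(x)+E\varphi(u)$ and $|\mathcal R(u)|\le|u|^3/60$.

**Lemma 4.** *A move in line l3 decreases $F$ by at least $\theta^2E/7$.*

**Proof.** Give the steplengths $1/2$ and $-1$ the weights $8/9$ and $1/9$. Their first three moments are $1/3$, $1/3$ and $0$. By (7),

$$\tfrac89\varphi(v/2)+\tfrac19\varphi(-v)\le-\frac{\theta^2}3+\frac{\theta^2}6+\frac{\theta^3}{60}\le-\frac{\theta^2}7 . \qquad ∎$$

**Lemma 5.** *Whenever line l4 is reached with index $j$,*

$$|\nabla\varphi(u_j)|\le\theta2^{-j},\quad |u_j|\le2\theta,\quad\|\nabla^2\varphi(u_j)-I\|\le\tfrac14,\quad\varphi(u_j)\le0 . \tag{8}$$

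*The algorithm stops there if $\nabla\varphi(u_j)=0$ or if $2^j\ge7\sqrt{\Lambda(x)}/\varepsilon$. A move in line l6 with index $j$ decreases $F$ by at least $(j+1)E$.*

**Proof.** Relations (8) hold for $j=0$. Suppose that they hold up to $j$ and that all factorizations in line l6 up to $j$ succeed. Then $|u_{j+1}|\le2\theta$ and

$$\|\nabla^2\varphi(u_{j+1})-I\|\le\sum_{i\ge0}64(i+1)\theta2^{-i}=\tfrac14 .$$

By (7), on the ball $|u|\le2\theta$ the Hessian of $\varphi$ is within $\theta/5$ of an affine function of $u$. Hence $\|\nabla^2\varphi-I\|\le1/2$ on the whole segment from $u_j$ to $u_{j+1}$. Integrating along it, we obtain $|\nabla\varphi(u_{j+1})|\le|p_j|/2$ and $\varphi(u_{j+1})\le\varphi(u_j)-|p_j|^2/4$. This proves (8).

Next, by (3),

$$\nabla F(x+d(u_j))=\sqrt E\,G\nabla\varphi(u_j)-2\lambda d(u_j).$$

The last term has norm at most $2\sqrt{\lambda E}=2\kappa\varepsilon\sqrt{s(x)}\le\varepsilon\sqrt{s(x)}/4$. Since $\lambda\le s(x)\le\Lambda(x)$, we have $\|G\|^2\le3\Lambda(x)$. Under either stopping condition of the lemma, the first term therefore has norm at most $\varepsilon/4$. Then (2) holds by Lemma 1. In particular, $p_j\neq0$ in line l6.

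Finally, suppose that a factorization in line l6 fails with $b$. Then $|b^TM_jb|\ge64(j+1)|p_j|$, and (7) gives $|T[a,b,b]|\ge64(j+1)-1/10$. We have the identity

$$T\Big[\frac{a+b}2\Big]^3+T\Big[\frac{a-b}2\Big]^3-2\,T\Big[\frac a2\Big]^3=\frac34T[a,b,b].$$

So one of the six trial vectors $u$ satisfies $T[u]^3/6\le-|T[a,b,b]|/32$. As $|u|\le1$,

$$\varphi(u)\le\theta+\frac12+\frac1{60}-2(j+1)+\frac1{320}\le-(j+1). \qquad ∎$$

We can now bound the work needed for the barrier subproblem.

**Theorem 1.** *Let (A1) and (A2) hold, and let $\varepsilon^2\le\mu\le1$. The IPM algorithm stops after at most*

$$C\Big[\Delta\big(\varepsilon^{-3/2}+\varepsilon^{-4/3}\mu^{-1/3}\big)+\log\frac{2\Lambda(x^0)}\varepsilon\Big] \tag{9}$$

*evaluations and Cholesky factorizations of order $n$, where $C$ is an absolute constant. Its output $\bar x$ lies in $\mathcal L$, satisfies (2), and*

$$\nabla^2F(\bar x)\succeq-4s(\bar x)\max\{\varepsilon^{2/3}\mu^{-1/3},\varepsilon^{1/2}\}\,I .$$

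**Proof.** By Lemmas 3–5 every move decreases $F$, so all iterates lie in $\mathcal L$.

An iteration that ends in line l1 or l3 costs $O(1)$ evaluations and factorizations, and it decreases $F$ by at least $\theta^2E/7$. An iteration that ends in line l6 with index $j$ costs $O(j+1)$, and it decreases $F$ by at least $(j+1)E$. Hence the number $k$ of moves and their total cost are both $O(\Delta/E)$.

After these moves, $\Lambda(x)\le4^k\Lambda(x^0)$ by Lemma 1. By Lemma 5 the last iteration then costs $O(k+\log(2\Lambda(x^0)/\varepsilon))$. This gives (9).

By (8), $F(\bar x)\le F(x)$ and $\nabla^2F(\bar x)+2\lambda I\succeq0$. It remains to use $s(x)\le2s(\bar x)$. ∎

**Theorem 2.** *Let (A3) hold, let $x^0$ be arbitrary, and let $L$ be as in Section 3. There are $\varepsilon_0>0$ and $C$, depending only on $m$, $L$ and $V(x^0)$, with the following property. For $\varepsilon\le\varepsilon_0$, at most two runs of the IPM algorithm, using at most $C\varepsilon^{-5/3}$ evaluations and Cholesky factorizations in total, produce $x$ and $y\ge0$ that satisfy (a) or (b).*

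*(a) Approximate second-order Fritz John conditions:*

$$V(x)<\varepsilon,\qquad\sum_iy_i(h_i(x)+\varepsilon)\le\varepsilon,\qquad|\nabla f(x)-A^Ty|\le\varepsilon\sqrt{1+|y|_1},$$

$$H(x,y)+\frac{16m}\varepsilon A^TY^2A\succeq-C\varepsilon^{1/3}(1+|y|_1)I .$$

*(b) Approximate stationarity of the violation:*

$$V(x)>\frac\varepsilon2,\qquad|y|_1=1,\qquad\sum_iy_i(h_i(x)+V(x))\le\frac\varepsilon8,\qquad|A^Ty|\le\varepsilon .$$

**Proof.** Both runs use the variable $Lx$, the barrier parameter $\mu=\varepsilon/(16m)$ and the tolerance $\varepsilon'=\varepsilon/(4L)$. All estimates below are for $\varepsilon$ small enough.

Put $t_0=V(x^0)+1$. The first run starts at $(x^0,t_0)$ and treats the problem

$$\min t\quad\text{s.t.}\quad h_i(x)+t\ge0\ \ (i\le m),\qquad t\ge0,\qquad t_0+1-t\ge0 .$$

Every feasible point has $x\in\mathcal K$, so (A2) holds. All slacks are initially at least $1$, and they never exceed $L+t_0+1$. Thus $\Delta=O(1)$, and the output satisfies $t\le t_0+O(\mu)\le t_0+1/2$.

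*Case 1. The output has $V(x)>\varepsilon/2$.* Then $t>\varepsilon/2$, so the multipliers of the two bounds on $t$ are at most $1/8$. Let $\hat y_i=\mu/(h_i(x)+t)$. The $t$-component of (2) gives

$$\big|1-|\hat y|_1\big|\le\tfrac18+\varepsilon'\sqrt{2+|\hat y|_1},$$

whence $1/2\le|\hat y|_1\le2$. The $x$-component gives $|A^T\hat y|\le2L\varepsilon'=\varepsilon/2$. Also $\sum\hat y_i(h_i+V)\le m\mu$, because $V(x)<t$. Therefore $y=\hat y/|\hat y|_1$ satisfies (b).

*Case 2. The output has $V(x)\le\varepsilon/2$.* The second run starts at this $x$ and minimizes $f$ subject to $h_i+\varepsilon\ge0$. Its feasible set lies in $\mathcal K$, and its initial slacks are at least $\varepsilon/2$. So (A2) holds and

$$\Delta\le2L+m\mu\log\big(2(L+1)/\varepsilon\big)=O(1).$$

Theorem 1 now gives (a), with $y_i=\mu/(h_i(x)+\varepsilon)$.

In both runs the initial value of $\Lambda$ is $O(1/\varepsilon)$, so (9) is $O(\varepsilon^{-5/3})$. ∎

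## 6. Lower bound

We show that the term $\Delta\varepsilon^{-4/3}\mu^{-1/3}$ in (9) is necessary. The notation introduced here is local to this section and the Appendix.

Fix integers $K,\ell\ge1$ and $n_0\ge2\ell$, and put $R=\sqrt\ell$. The variables form $K$ blocks $X_1,\dots,X_K$. Each block has the form $X=(x,v,w)\in\mathbb R^{3n_0}$. Let

$$q(x)=(x_1^2,\dots,x_{2\ell}^2,0,\dots,0)\in\mathbb R^{n_0}.$$

Let $M$ be the matrix of order $n_0$ with $M_{ij}=1$ if $i,j\le2\ell$ and $|i-j|\le1$, and $M_{ij}=0$ otherwise. Then $\|M\|\le3$. Each block carries the quadratic constraints

$$\tilde g(X)=(g^v,g^w)=\big(v-Mq(x),\ w-q(x)\big)=0 .$$

On the feasible set $x^Tv=x^TMq(x)$. For $j\le2\ell$, the $j$-th partial derivative of this cubic is

$$S_j=(Mq)_j+2x_j(Mx)_j=x_j^2+(x_{j-1}+x_j)^2+(x_j+x_{j+1})^2, \tag{10}$$

where $x_0$ and $x_{2\ell+1}$ are read as $0$. Under the objective $-x^Tv$, a nonzero coordinate therefore pushes the next one upward.

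A single long chain would accumulate large multipliers, and these would relax the test (2). For this reason we switch a block off, and the next one on, as the mean

$$\xi(X)=\frac1\ell\sum_{j=\ell+1}^{2\ell}x_j$$

increases.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $\zeta(t)=\int_0^t\tau\chi(\tau)\,d\tau$. Let $P$ be large and $\alpha_0>0$ small, both absolute constants chosen in Lemma A1, and let $D=16P$. Define

$$e(X)=-(x_1+x^Tv)\Big(1-\chi\Big(\frac{|X|}{DR}\Big)\Big),\qquad \Gamma(X)=P^2R^2\,\zeta\Big(\frac{|(x,w)|}{PR}\Big),$$

$$\psi(X)=\big(1-\chi(4\xi(X))\big)\big(e(X)+4D^2R^2\big)-8D^2R^2 .$$

We have $|e|\le4D^2R^2$, and so $-8D^2R^2\le\psi\le0$. With $\xi_k=\xi(X_k)$ and $\xi_0=1$, put

$$\tilde f=\sum_{k=1}^K\big[\alpha_0\chi(8\xi_{k-1})\psi(X_k)+\Gamma(X_k)\big],\qquad\tilde F=\tilde f+\tfrac12|\tilde g|^2,$$

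where $\tilde g$ now collects the constraints of all blocks.

**Lemma 6.** *There are absolute constants $c_2,C_2>0$ such that*

$$\|\tilde g''\|\le C_2,\quad\|\nabla^2\tilde f\|\le C_2,\quad\|\nabla^3\tilde f\|\le\frac{C_2}R,\quad\tilde F(0)-\inf\tilde F\le C_2K\ell,$$

*and*

$$|\nabla\tilde F|\ge c_2\Big(1+\frac{|\tilde g|}R\Big)\quad\text{whenever }\xi_K\le\frac14 . \tag{11}$$

**Proof.** The bound on $\tilde g''$ follows from $|q(x)|\le|x|^2$ and $\|M\|\le3$.

The mean $\xi(X)$ is the inner product of $X/R$ with a unit vector. Hence each summand of $\tilde f$ is $R^2$ times a function of $(X_{k-1},X_k)/R$ whose second and third derivatives are bounded by absolute constants. Each block occurs in at most two summands, which gives the bounds on the derivatives of $\tilde f$. Also $\tilde F(0)\le0$ and $\tilde F\ge-8\alpha_0D^2K\ell$.

Suppose that $\xi_K\le1/4$, and let $k$ be the first index with $\xi_k\le1/4$. For this block the weight $\alpha$ of Lemma A1 equals $\alpha_0$. That lemma therefore bounds $|\nabla\tilde F|$ below by a positive constant. Its second inequality, squared and summed over all blocks, gives $|\tilde g|=O(R|\nabla\tilde F|)$. Together these prove (11). ∎

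We now hide the coordinates. Let an orthogonal matrix $U_k$, with columns $u_{k,j}$, act on each of $x,v,w,g^v,g^w$ in block $k$. Denote the combined action by $U$, and put

$$\tilde f_U(X)=\tilde f(U^TX),\qquad\tilde g_U(X)=U\tilde g(U^TX).$$

The constraints of block $k$ become

$$v-\sum_{i,j\le2\ell}M_{ij}\,u_{k,i}(u_{k,j}^Tx)^2,\qquad w-\sum_{j\le2\ell}u_{k,j}(u_{k,j}^Tx)^2 . \tag{12}$$

Lemma 6 remains valid, with each $\xi_k$ computed in the rotated coordinates.

**Lemma 7.** *Let $n_0=2\ell+3(K\ell+1)$. For every deterministic algorithm that makes at most $K\ell$ evaluations, there is a choice of $U$ such that its output for $(\tilde f_U,\tilde g_U)$ has $\xi_K=0$.*

**Proof.** We may assume that there are exactly $K\ell$ queries, and we regard the output as query $K\ell+1$. In each block, a query has three relevant vectors: $x$ and the two multiplier vectors.

We choose the columns while the algorithm runs. For $j\le\ell$, we choose $u_{k,j}$ on receiving query $(k-1)\ell+j$. For $\ell<j\le2\ell$, we choose it on receiving query $k\ell+1$. Each new column is taken orthogonal to the earlier columns of $U_k$, and to the relevant block-$k$ vectors of all queries received so far. The value of $n_0$ makes this possible. At the end we complete each $U_k$ arbitrarily.

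It suffices to show that the answer to query $(k-1)\ell+j$, where $1\le j\le\ell$, depends only on columns already chosen.

- In the blocks before $k$, the first $2\ell$ columns have all been chosen, and the other columns do not affect the problem.
- In block $k$, the relevant vectors are orthogonal to $u_{k,j},\dots,u_{k,2\ell}$. Since $M$ is tridiagonal, the value and Jacobian of (12), and its Hessian weighted by the multipliers, involve only $u_{k,1},\dots,u_{k,j}$.
- In the later blocks, for the same reason, these quantities involve no columns.

The objective depends on $U_k$ only through $u_{k,1}^Tx$ and $\xi_k$. At this query $\xi_k=\dots=\xi_K=0$, so the switches that depend on these means are locally constant. In particular, the terms containing $\psi(X_{k+1}),\dots,\psi(X_K)$ vanish near the query point. Among the columns of blocks $k,\dots,K$, the objective thus depends locally only on $u_{k,1}$, which has been chosen. ∎

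**Theorem 3.** *There are absolute constants $\varepsilon_1,c_3,C_3>0$ with the following property. Let $\varepsilon\le\varepsilon_1$, $\varepsilon\le\mu\le1$ and $\Delta\ge C_3\mu$. For every deterministic algorithm there is a problem (1) satisfying (A1) and (A2) on which it needs more than*

$$c_3\,\Delta\,\varepsilon^{-4/3}\mu^{-1/3}$$

*evaluations to output a point satisfying (2). The problem has only quadratic equality constraints, its starting point $x^0=0$ is feasible, and its dimension depends on $\varepsilon$, $\mu$ and $\Delta$. The same bound holds for the weaker test $|\nabla F(x)|\le\varepsilon s(x)$.*

**Proof.** For a large absolute constant $a$, put

$$r=a(\varepsilon\mu)^{1/3},\qquad\eta=\frac{2\varepsilon r}{c_2},\qquad\ell=\Big\lfloor\frac\mu\eta\Big\rfloor,\qquad K=\Big\lfloor\frac\Delta{C_2\mu}\Big\rfloor .$$

Since $\eta/\mu\le(2a/c_2)\varepsilon^{2/3}$, we have $\ell\ge1$ for $\varepsilon_1$ small. With $C_3=C_2$ we also have $K\ge1$. Define

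$$f(X)=\eta\,\tilde f_U(X/r),\qquad g(X)=\sqrt{\mu\eta}\;\tilde g_U(X/r).$$

Then $F(X)=\eta\tilde F(U^TX/r)$. Assumption (A1) holds because $\eta C_2K\ell\le\Delta$.

We have $R^2\ge\mu/(2\eta)$. Up to the factor $C_2$, Lemma 6 bounds $\|\nabla^2f\|$, $\|g''\|$ and $\|\nabla^3f\|$, respectively, by

$$\frac\eta{r^2}\le\frac2{c_2a},\qquad\frac{\sqrt{\mu\eta}}{r^2}=\Big(\frac2{c_2a^3}\Big)^{1/2},\qquad\frac\eta{r^3R}\le\sqrt2\,\Big(\frac2{c_2a}\Big)^{3/2}\frac\varepsilon\mu .$$

As $\varepsilon\le\mu$, assumption (A2) holds on the whole space when $a$ is large.

Suppose that the algorithm makes at most $K\ell$ evaluations, and choose $U$ by Lemma 7. At the output, $|z|=\sqrt{\eta/\mu}\,|\tilde g|\le|\tilde g|/R$. So (11) gives

$$|\nabla F|\ge\frac{\eta c_2}r\Big(1+\frac{|\tilde g|}R\Big)\ge2\varepsilon(1+|z|)=2\varepsilon s ,$$

and both tests fail. Finally, $K\ell\ge\Delta/(4C_2\eta)$, which is the asserted bound. ∎

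**Remark 1.** For $\varepsilon\le\mu\le\sqrt\varepsilon$, the bounds of Theorems 1 and 3 agree up to an absolute factor and the additive logarithm in (9). For $\mu=\varepsilon$ their common order is $\Delta\varepsilon^{-5/3}$. For $\mu\ge\sqrt\varepsilon$, the leading term of (9) is $\Delta\varepsilon^{-3/2}$, as in unconstrained optimization.

## 7. Concluding remarks

Nonconvex constraints do not prevent an interior-point method from reaching the exponent $5/3$, from any initial guess and without a constraint qualification. The changes needed in the regularized Newton iteration are a few additional trial points and a test on the variation of the Hessian. We have not optimized the constants, and we report no numerical tests.

In the problems of Theorem 3, the separate Hessians of the constraints at one point would reveal the hidden chain. The Hessian of the Lagrangian reveals it only one link at a time. The lower bound is thus a limitation of the usual solver interface.

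Theorem 3 has three restrictions. It uses equality constraints, so it does not cover the pure logarithmic barrier. It is proved only for deterministic algorithms. It concerns the subproblem (2), so it does not exclude a method that reaches the conditions of Theorem 2 faster without making $\nabla F$ small. Whether the exponent $3/2$ can be attained in that way remains open.

## 8. Appendix

We use the notation of Section 6. Fix a point and a block $X=X_k$. Let $(G^x,G^v,G^w)$ be the gradient of $\tilde F$ with respect to this block, and let $\gamma$ be its norm. Put

$$\alpha=\alpha_0\,\chi(8\xi_{k-1})\big(1-\chi(4\xi_k)\big).$$

**Lemma A1.** *There are absolute constants $P$, $\alpha_0$ and $C$ such that always*

$$\alpha\le C\gamma,\qquad|\tilde g(X_k)|\le CR\gamma .$$

**Proof.** We fix $P$ with $60P^{-1/2}\le1/800$. We then take $\alpha_0\le1/800$, subject to one more restriction in Case 1. Write $\tilde g=\tilde g(X)$, $\rho=|(x,w)|$ and $\nu=\chi(\rho/(PR))$. The gradient of $\Gamma$ is $\nu(x,0,w)$. Along the vector $(x,2v,2w)$, whose norm is at most $2|X|$, the derivative of $\Gamma+\frac12|\tilde g|^2$ is

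$$\nu(|x|^2+2|w|^2)+2|\tilde g|^2\ge\nu\rho^2+2|\tilde g|^2 . \tag{13}$$

*Case 1: $|X|>DR$.* Since $v=g^v+M(w-g^w)$, we have $|X|\le4(\rho+|\tilde g|)$. So either $|\tilde g|\ge|X|/8$, or $\rho\ge|X|/8\ge2PR$ and $\nu=1$. In both cases (13) is at least $|X|^2/64$. Hence the gradient of $\Gamma+\frac12|\tilde g|^2$ has norm at least $|X|/128$.

The other terms of $\tilde F$ have gradient $O(\alpha_0R)$ in this block, with a constant that depends only on $D$ and $\chi$. We take $\alpha_0$ so small that this is at most $DR/256$. Then $\gamma\ge|X|/256\ge1$. The $(v,w)$-components of the gradient give $|\tilde g|\le\gamma+2|X|$. Both assertions follow.

*Case 2: $|X|\le DR$.* Now $e=-x_1-x^Tv$, and its cutoff has zero gradient. The switches that depend on $\xi_k$ contribute $-\pi$ to $G^x_j$ for $\ell<j\le2\ell$, where

$$\pi=\frac{\alpha_0}\ell\Big[4\chi(8\xi_{k-1})\chi'(4\xi_k)(e+4D^2R^2)-8\chi'(8\xi_k)\psi(X_{k+1})\Big]\ge0 .$$

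The last term is absent for $k=K$. If $\alpha>0$ or $\pi>0$, then $\xi_k<1/2$. We also have

$$G^v=g^v-\alpha x,\qquad G^w=g^w+\nu w, \tag{14}$$

so that $|\tilde g|\le2\gamma+(\alpha+\nu)DR$. It therefore suffices to prove $\alpha+\nu=O(\gamma)$, and we may assume that $\gamma\le1$.

Let $\pi_j=\pi$ for $j>\ell$ and $\pi_j=0$ otherwise. For $j\le2\ell$,

$$G_j^x=-\alpha(\delta_{1j}+v_j)+\nu x_j-\pi_j-2x_j\big((Mg^v)_j+g^w_j\big).$$

By (14), $g^v=\alpha x+G^v$, $v=Mq+\alpha x+G^v$ and $g^w=(G^w-\nu q)/(1+\nu)$. Substituting these and using (10), we obtain

$$\alpha(\delta_{1j}+S_j)+\pi_j\le(\nu-\alpha^2)x_j+\frac{2\nu x_j^3}{1+\nu}+(2+8|x_j|)\gamma .$$

In particular,

$$\alpha(\delta_{1j}+S_j)+\pi_j\le3\nu+(\alpha^2+8\gamma)(1+|x_j|)\qquad\text{if }x_j\le1 . \tag{15}$$

We first bound $\alpha$. If $\alpha>0$, there is a first index $j\le2\ell$ with $x_j<1/2$. Either $j=1$ or $x_{j-1}\ge1/2$. Since $x_j^2/2+(x_{j-1}+x_j)^2\ge x_{j-1}^2/3$, in both cases

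$$\delta_{1j}+S_j\ge\frac{x_j^2}2+\frac1{12}\ge\frac{1+|x_j|}{16}.$$

Then (15) gives $\alpha/16\le3\nu+\alpha^2+8\gamma$. Hence $\alpha\le96\nu+256\gamma$.

We next bound $\pi$. Suppose that $\pi>0$. We have $S_j\ge x_j^2$ and $\alpha^2(1+|x_j|)-\alpha x_j^2\le\alpha$. So (15) gives

$$\pi\le3\nu+\alpha+8\gamma(1+|x_j|)\qquad\text{if }\ell<j\le2\ell\text{ and }x_j\le1 .$$

We average these inequalities with the weights $\max\{1-x_j,0\}$. The weights sum to at least $\ell(1-\xi_k)\ge\ell/2$, while $\sum_{\ell<j\le2\ell}(1+|x_j|)^2\le4D^2\ell$. Thus $\pi\le3\nu+\alpha+64D^2\gamma$. Combining the two bounds, we get

$$\alpha+\pi\le200\nu+O(\gamma). \tag{16}$$

Finally we bound $\nu$. If $\nu>0$, then $\rho\ge PR$. We differentiate $\tilde F$ along $(x,2v,2w)$ and use (13):

$$\nu\rho^2+2|\tilde g|^2\le2|X|\gamma+\alpha\big(x_1+3x^Tg^v+3x^TMq\big)+\pi R^2/2 .$$

Here $3\alpha x^Tg^v\le2|\tilde g|^2+2\alpha^2\rho^2$. By (14), $|q|=|(1+\nu)w-G^w|\le3\rho$. Since $\sum_{j\le2\ell}x_j^2\le\sqrt{2\ell}\,|q|$, it follows that

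$$|x^TMq|\le3(2\ell)^{1/4}|q|^{3/2}\le19P^{-1/2}\rho^2 .$$

Dividing by $\rho^2$, we obtain

$$\nu\le2D\gamma+(2\alpha_0+60P^{-1/2})(\alpha+\pi)\le2D\gamma+\frac{\alpha+\pi}{400}.$$

Together with (16), this gives $\nu\le\nu/2+O(\gamma)$. Hence $\nu=O(\gamma)$, and then $\alpha=O(\gamma)$ by (16). ∎
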